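\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Dst}{D^*_{N,\psi}}

\begin{document}

\title{Digital Nets Adapt to the Smoothness of the Target in Acceptance-Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An acceptance-rejection sampler driven by a $(t,m,s)$-net is known to produce $N$ samples with star-discrepancy of order $N^{-1/s}$. We determine the true exponent for digital nets, asymptotically in the dimension. If the target density has smoothness $r\ge2$ and its Hessian has large rank, then every digital net, without randomization, gives the order $N^{-(1-\varepsilon)r/s}$, where $\varepsilon\to0$ as the rank grows. No driver does better than $N^{-r/(s+r-1)}$ on such a class. For $r=2$ and a nonsingular Hessian we obtain $N^{-2/(s+s^{1/2+o(1)})}$. In contrast, general nets do not get beyond the exponent $1/s$, and low-discrepancy lattices do not get beyond $2/s$, however smooth the target is.
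\end{abstract}

\section{Introduction}

Quasi-Monte Carlo methods replace the random numbers in a simulation by evenly distributed deterministic points. The points used most often are digital nets, such as those of Sobol', Faure and Niederreiter. Acceptance-rejection sampling fits badly into the theory of these methods, because the decision to accept is a discontinuous function of the driving point; see \cite{Owen} for a recent account.

Deterministic acceptance-rejection samplers were studied by Moskowitz and Caflisch \cite{MC}, Wang \cite{Wang}, and Nguyen and \"Okten \cite{NO}. Zhu and Dick \cite{ZD14} proved that for a pseudo-convex density on $[0,1]^{s-1}$, any $(t,m,s)$-net gives star-discrepancy $O(N^{-1/s})$. They also showed that for every driver some concave density has discrepancy at least of order $N^{-2/(s+1)}$. Their experiments with Sobol' points converged much faster than the upper bound.

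In \cite{ZDstrat} they obtained the order $N^{-1/2-1/(2s)}\sqrt{\log N}$ for a fixed density from random stratified inputs. They also proposed that the rate for nets should depend on properties of the density, and bounded the discrepancy by the number of elementary intervals needed to cover its graph. This improves on $N^{-1/s}$ for constant densities and for an example defined through digit expansions, but it makes no use of smoothness.

Other improvements change the driver. Kronecker sequences and Fibonacci lattices reach the exponent $2/3$ when $s=2$ \cite{ZD17}, and Kronecker sequences reach $2/(s+1)$ for smooth positively curved convex bodies \cite{BCGT}. Scrambled nets have small mean square error on a fixed discontinuous integrand \cite{HW}. For an arbitrary digital net and a general smooth density, the best published exponent known to us is still $1/s$.

In this work we show that digital nets do respond to smoothness, and that in high dimension they respond as well as any point set can. Consider the worst case over a small $C^r$-neighbourhood of a quadratic density with nonsingular Hessian. For fixed $r\ge2$, the discrepancy is of order $N^{-\alpha}$ with $\alpha$ as follows.
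\begin{center}
\begin{tabular}{lll}
driver & exponent $\alpha$ & \\ \hline
worst $(t,m,s)$-net & $1/s$ & \cite{ZDstrat} and Theorem~\ref{thm:lower}(ii)\\
any low-discrepancy lattice & at most $2/s$ & Theorem~\ref{thm:lower}(iii)\\
every digital net & at least $(1-o(1))\,r/s$ as $s\to\infty$ & Theorem~\ref{thm:main}\\
any point set & at most $r/(s+r-1)$ & Theorem~\ref{thm:lower}(i)
\end{tabular}
\end{center}
The main result is the third line. It holds for all $C^r$ densities whose Hessian has large rank, and for all generating matrices and digital shifts. For $r>2$ it passes the exponent $2/(s+1)$, which limits every argument based on discrepancy for convex sets. For $r=2$, Theorem~\ref{thm:two} narrows the gap between $2/(s+s)$ and $2/(s+1)$ by proving the exponent $2/(s+s^{1/2+o(1)})$. The dimensions needed are very large, so these results do not account for the experiments in small dimensions.

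The proof sets the $\F_b$-linear structure of the net against the real structure of the density. On a suitable window of digits in a few coordinates, the phase of the relevant exponential sum is a real linear function, whose slope varies because of curvature. All other coordinates are removed by differencing along subspaces of the net. Differencing of this kind is due to Babai, Nisan and Szegedy \cite{BNS} and Gowers \cite{Gow}. Bourgain \cite{Bou} and Viola and Wigderson \cite{VW} showed that digit sums to a different modulus are uncorrelated with polynomial phases, and Lemma~\ref{lem:digits} adapts their idea. Theorem~\ref{thm:two} also uses an inequality for weight enumerators from \cite{Sam,HSS}.

Section~\ref{sec:pre} collects definitions. Section~\ref{sec:main} proves the bound for general smoothness, Section~\ref{sec:two} sharpens it for $r=2$, and Section~\ref{sec:lower} contains the lower bounds.

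\section{Preliminaries}\label{sec:pre}

Throughout, $b$ is a prime, $\lambda$ is Lebesgue measure, $e(\theta)=\exp(2\pi\mathrm{i}\theta)$, and points of $[0,1)^s$ are written $\bx=(\bx',x_s)$. The target is an unnormalized density $\psi:[0,1]^{s-1}\to[0,1]$ with positive integral; a density bounded by $L$ is first divided by $L$. For real $r\ge2$ we write $C^r$ for the H\"older space on the closed cube, with the usual meaning when $r$ is an integer. Constants implied by $\ll$ and $O$ may depend on $b,s,r,\varepsilon$ and $\psi$, but not on $t$, $m$ or the net.

\begin{definition}[star-discrepancy]
For points $\boldsymbol y_1,\dots,\boldsymbol y_N\in[0,1)^{s-1}$ let
\[
\Dst=\sup_{\bt\in[0,1]^{s-1}}\Big|\frac1N\#\{i:\boldsymbol y_i\in[\boldsymbol0,\bt)\}-\frac{\int_{[\boldsymbol0,\bt)}\psi}{\int\psi}\Big|.
\]
We set $\Dst=1$ if $N=0$.
\end{definition}

\begin{definition}[nets]
An elementary interval of order $d_1+\dots+d_s$ is a box $\prod_j[c_jb^{-d_j},(c_j+1)b^{-d_j})\subseteq[0,1)^s$ with integers $c_j,d_j\ge0$. A finite multiset has \emph{strength} $n$ if every elementary interval of order at most $n$ contains a proportion of the points equal to its volume. A $(t,m,s)$-net consists of $b^m$ points and has strength $n=m-t$. It is \emph{digital} if the points have terminating expansions $x_j=\sum_ix_{j,i}b^{-i}$ and their digit arrays $(x_{j,i})$ are the values of an affine map on $\F_b^m$.
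\end{definition}

\begin{definition}[interaction order]
A function in $C^r$ has interaction order $k\ge1$ if its partial derivatives of order less than $r$ vanish whenever they involve more than $k$ distinct variables. Every function in $C^r$ has interaction order $\lceil r\rceil-1$.
\end{definition}

Let $X$ be a uniformly chosen point of a digital net of strength $n$, and let $U$ be uniform on $[0,1)^s$. For any $\kappa$, the first $\kappa$ digits of the coordinates of $X$ are uniformly distributed on a coset of a subspace $V_0\subseteq\F_b^{s\times\kappa}$. Call a set of digit positions \emph{initial} if it meets each row in an initial segment. Then
\begin{equation}\label{eq:onto}
V_0\text{ projects onto }\F_b^I\text{ for every initial set }I\text{ with }|I|\le n.
\end{equation}
The same holds for $U$, with $V_0=\F_b^{s\times\kappa}$. We write $\langle x\rangle\in\{0,\dots,b-1\}$ for the integer representing $x\in\F_b$.

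We use the Koksma--Hlawka inequality and the fact that a net of strength $n\ge1$ has ordinary star-discrepancy $O(n^{s-1}b^{-n})$; see \cite{DP}. We also use Esseen's inequality \cite[XVI.3]{Fel}: if $W,W_0$ are bounded random variables and $W_0$ has a density bounded by $1$, then for $T>0$
\begin{equation}\label{eq:esseen}
\sup_y|\PP(W\le y)-\PP(W_0\le y)|\ll\frac1T+\int_0^T|\E e(\tau W)-\E e(\tau W_0)|\frac{\rd\tau}{\tau}.
\end{equation}

\section{Acceptance-Rejection Sampler Using Digital Nets}\label{sec:main}

The sampler is the one in \cite{ZD14,ZDstrat}.

\begin{algorithm}\label{alg}
Let $A=\{\bx\in[0,1)^s:x_s\le\psi(\bx')\}$.
\begin{itemize}
\item[i)] Take a driver consisting of $M$ points of $[0,1)^s$.
\item[ii)] Keep the $N$ points which lie in $A$.
\item[iii)] Return their first $s-1$ coordinates.
\end{itemize}
\end{algorithm}

From now on $\Dst$ refers to the output of Algorithm~\ref{alg}. In this section and the next, the driver is a digital net of strength $n$ with $M=b^m$ points.

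\subsection{Reduction to Exponential Sums}

Let $\psi\in C^r$. Fix an integer $a\ge1$ and put
\[
\kappa=\lfloor ra\rfloor,\qquad n'=n-sa.
\]
A \emph{cell} is an elementary cube of side $b^{-a}$. For the cell with lower corner $\bz$, let $T_{\bz}$ be the Taylor polynomial of $\psi$ at $\bz'$ of degree $\lceil r\rceil-1$. Let $[\,\cdot\,]$ denote truncation to $\kappa$ digits, and on this cell define
\begin{equation}\label{eq:Psi}
\Psi(\bx)=[x_s]-T_{\bz}([\bx'])=x_s-\psi(\bx')+O(b^{-\kappa}).
\end{equation}
For an elementary interval $B$ of order at most $\kappa$ let
\[
S_X(B,\tau)=\E\big[1_B(X)\,e(\tau\Psi(X))\big],
\]
and define $S_U$ in the same way.

\begin{lemma}\label{lem:red}
Let $n'\ge5\kappa$, and let $l$ be an integer with $0\le l\le\min\{a,n'/(2s)\}$. Then
\[
\Dst\ll\kappa^sb^{-\kappa}+\kappa^{s-1}\max_B\int_{b^{a+l}}^{b^\kappa}\big(|S_X(B,\tau)|+|S_U(B,\tau)|\big)\frac{\rd\tau}\tau .
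\]
\end{lemma}

\begin{proof}
Put $J_{\bt}=([\boldsymbol0,\bt)\times[0,1))\cap A$. Comparing $\PP(X\in J_{\bt})/\PP(X\in A)$ with $\lambda(J_{\bt})/\lambda(A)$ gives
\begin{equation}\label{eq:norm}
\Dst\le\frac2{\lambda(A)}\sup_{\bt}|\PP(X\in J_{\bt})-\lambda(J_{\bt})|.
\end{equation}
Round each $t_j$ down to a multiple of $b^{-\kappa}$, at a cost of $O(b^{-\kappa})$. Then $[\boldsymbol0,\bt)\times[0,1)$ is a disjoint union of $O(\kappa^{s-1})$ elementary intervals $B=B'\times[0,1)$. Those of order greater than $\kappa$ have probability and volume at most $b^{-\kappa}$.

Let $B$ have order at most $\kappa$, so that $\PP(X\in B)=\lambda(B)$. Let $\upsilon$ be an independent uniform variable on $[0,1]$. Given $U\in B$, the variable $\Psi(U)+b^{-\kappa}\upsilon$ has a density bounded by $1$. Apply \eqref{eq:esseen} to it and to $\Psi(X)+b^{-\kappa}\upsilon$ given $X\in B$. With \eqref{eq:Psi} we obtain
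\[
|\PP(X\in A\cap B)-\lambda(A\cap B)|\ll b^{-\kappa}+\int_0^{b^\kappa}|S_X-S_U|\frac{\rd\tau}\tau .
\]
It remains to show that $|S_X-S_U|\ll\min\{\tau,b^{-\kappa}\}$ for $\tau\le b^{a+l}$. The bound $O(\tau)$ holds because $\Psi$ is bounded.

For each cell $Q$ meeting $B$, the set $B\cap Q$ is an elementary interval of order at most $sa+\kappa$. Rescale it to the unit cube. Its points form a net of strength $n'-\kappa$, and all derivatives of positive order of $\tau(x_s-T_{\bz}(\bx'))$ become $O(b^l)$. Truncation is monotone in each coordinate, so $e(\tau\Psi)$ has Hardy--Krause variation $O(b^{sl})$. The Koksma--Hlawka inequality gives
\[
|S_X-S_U|\ll(n')^{s}b^{sl+\kappa-n'}\le(n')^sb^{-n'/10}\,b^{-\kappa}\ll b^{-\kappa}.\qedhere
\]
\end{proof}

We regard $1_B$ and $\Psi$ as functions on the group $\F_b^{s\times\kappa}$. The \emph{tail} of coordinate $j$ after position $i_0$ is the function $\sum_{i_0<i\le\kappa}\langle x_{j,i}\rangle b^{i_0-i}$. The next lemma lets us discard bounded terms in a phase.

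\begin{lemma}\label{lem:wiener}
Let $P$ be a real polynomial in tails whose degree, number of terms and coefficients are $O(1)$. For any function $F$ and any probability measure on $\F_b^{s\times\kappa}$,
\[
|\E[1_B\,e(P)F]|\ll\max_\chi|\E[\chi F]|,
\]
where $\chi$ runs through the characters of the group.
\end{lemma}

\begin{proof}
Let $\|f\|$ be the sum of the moduli of the coefficients of $f$ in its expansion into characters. This norm is submultiplicative, and $\|1_B\|=1$. A single digit has norm at most $b^{3/2}$, so every tail has norm $O(1)$. Hence $\|1_Be(P)\|\le\exp(2\pi\|P\|)\ll1$.
\end{proof}

\subsection{Upper Bound on the Star-Discrepancy}

Write $\Delta_vF(x)=F(x+v)\overline{F(x)}$. These operators commute and are multiplicative in $F$, and any two of them turn a character into the constant $1$.

\begin{lemma}\label{lem:diff}
Let $V_1,\dots,V_h$ be subspaces of a finite vector space $V$. Let $x$ be uniform on a coset of $V$ and let $v_i$ be uniform on $V_i$, all independently. Then
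\[
|\E F(x)|^{2^h}\le\E\,\Delta_{v_1}\cdots\Delta_{v_h}F(x).
\]
\end{lemma}

\begin{proof}
We have $|\E_xF(x)|^2\le\E_x|\E_{v_1}F(x+v_1)|^2=\E\,\Delta_{v_1}F(x)$. Iterate, using the Cauchy--Schwarz inequality in the variables already introduced.
\end{proof}

For $g:\F_b\to\mathbb Z$ put $\partial_vg(x)=g(x+v)-g(x)$. For $\bv\in\F_b^h$ let
\[
g_{\bv}=\partial_{v_1}\cdots\partial_{v_h}\langle\,\cdot\,\rangle .
\]
This function is integer valued, $|g_{\bv}|\le2^{h-1}b$, and $h$ differences turn $e(\theta\langle x\rangle)$ into $e(\theta g_{\bv}(x))$.

\begin{lemma}\label{lem:digits}
Let $h\ge2$, let $Z=g_{\bv}(x)$ with $(x,\bv)$ uniform on $\F_b^{h+1}$, and let $\gamma(\theta)=\E e(\theta Z)$. Then $0\le\gamma\le1$ and
\[
b^{-l}\int_0^{b^l}\prod_{i=1}^l\gamma(\xi b^{-i})\rd\xi\le3\exp(-4^{-h-2}l).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:diff} shows that $\gamma\ge0$. Since $x$ and $x+v$ are independent, each difference doubles the variance. Thus $\operatorname{Var}Z=2^h(b^2-1)/12\ge2^{h-4}b^2$. For any value $z$ of $Z$ we also have $\operatorname{Var}Z\le\E(Z-z)^2\le4^hb^2\,\PP(Z\ne z)$. Hence $\PP(Z=z)\le1-2^{-h-4}$.

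The left side of the claim equals $\PP(\sum_{i\le l}Z_ib^{-i}=0)$ for independent copies $Z_i$ of $Z$. Condition on those $Z_i$ for which $h+2$ does not divide $i$. Two values of $Z$ differ by less than $b^{h+2}$, so the equation has at most one solution in the remaining $Z_i$. Its probability is therefore at most $(1-2^{-h-4})^{\lfloor l/(h+2)\rfloor}$. Finally, $h+2\le2^h$.
\end{proof}

\begin{lemma}\label{lem:curv}
Let $\psi\in C^2$ have a Hessian of rank at least $R$ at every point. There are $a_0$ and $C$ with the following property. For each elementary cube $K\subseteq[0,1]^{s-1}$ of side $b^{-a_0}$ there is a set $G$ of $R$ indices such that $(\partial\psi/\partial x_j)_{j\in G}$ maps Lebesgue measure on $K$ to a measure on $[-C,C]^R$ with density at most $C$. The same data serve for a $C^2$-neighbourhood of $\psi$.
\end{lemma}

\begin{proof}
By compactness, on each small enough cube some $R\times R$ submatrix of the Hessian stays within $\frac12\|H_0^{-1}\|^{-1}$ of a fixed invertible matrix $H_0$. We may arrange this for all functions near $\psi$. Let $G$ and $G'$ index its rows and columns. When the variables outside $G'$ are frozen, the map in question is bi-Lipschitz with uniform constants. Now apply Fubini's theorem.
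\end{proof}

\begin{theorem}\label{thm:main}
Let $r\ge2$ and $0<\varepsilon\le1/2$. Let $\psi\in C^r$ have interaction order $k$; one may always take $k=\lceil r\rceil-1$. Suppose that at every point the Hessian of $\psi$ has rank at least
\[
16^H\ln b,\qquad\text{where }H=(9r/\varepsilon)^k.
\]
Then for every digital $(t,m,s)$-net in base $b$, Algorithm~\ref{alg} gives
\[
\Dst\ll m^s\Big(\frac{b^t}{M}\Big)^{(1-\varepsilon)r/s}.
\]
The constant is uniform over the densities of interaction order $k$ in a $C^r$-neighbourhood of $\psi$.
\end{theorem}

\begin{proof}
We may assume that $n=m-t$ is large. Choose
\[
a=\Big\lfloor\frac{(1-\varepsilon)n}s\Big\rfloor,\quad l=\Big\lfloor\frac{\varepsilon n}{2s}\Big\rfloor,\quad q=\Big\lceil\frac{2kr}\varepsilon\Big\rceil,\quad h=\binom qk,\quad R=\Big\lceil\frac{48r}\varepsilon8^H\ln b\Big\rceil.
\]
Then $n'\ge\varepsilon n$ and $\kappa\le rn/s\le3rl/\varepsilon$. Also $2\le h\le(\mathrm{e}q/k)^k\le H$. Since $H\ge36$,
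\[
\frac{2r}\varepsilon(R+k)\le HR\le6H^28^H\ln b\le16^H\ln b<s.
\]
It follows that
\begin{equation}\label{eq:budget}
\big(R+k\lceil s/q\rceil\big)\kappa\le\Big(R+k+\frac{\varepsilon s}{2r}\Big)\frac{rn}s\le n'.
\end{equation}
In particular Lemma~\ref{lem:red} applies. It suffices to prove
\begin{equation}\label{eq:goal}
|S_X(B,\tau)|\ll b^{-\kappa}\qquad\text{for }b^{\nu-1}<\tau\le b^\nu,\quad a+l<\nu\le\kappa .
\end{equation}
We shall use only \eqref{eq:onto}, so the same proof applies to $S_U$.

\medskip\noindent\textbf{Step 1: a window of digits with linear phase.}
Condition on the cell $Q$ containing $X$. Let $\bz$ be its corner, let $\tilde\bz$ be any point of $Q$, and let $G$ be the set given by Lemma~\ref{lem:curv} for the cube containing $\bz'$. Condition also on the first $\nu-l$ digits of the coordinates in $G$. The digit array is now uniform on a coset of $V$, the subspace of $V_0$ which vanishes at all the conditioned positions.

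For $j\notin G$ let $y_j$ be the tail after position $a$. For $j\in G$ let $\eta_j$ be the tail after position $\nu-l$. With constants $\zeta_j\in[0,1)$,
\[
[x_j]-z_j=b^{-a}y_j\quad(j\notin G),\qquad[x_j]-z_j=b^{-a}\zeta_j+b^{l-\nu}\eta_j\quad(j\in G).
\]
Substitution into \eqref{eq:Psi} gives
\[
\tau\Psi=\sum_{j\in G}\xi_j\eta_j+P_1(y)+P_2(y,\eta),\qquad\xi_j=-\tau b^{l-\nu}\frac{\partial\psi}{\partial x_j}(\tilde\bz').
\]
Here $P_1$ collects all terms free of $\eta$, and each of its monomials involves at most $k$ coordinates. The terms of $P_2$ contain some $\eta_j$. They come either from Taylor terms of degree at least two or from replacing $\bz'$ by $\tilde\bz'$ in $\xi_j$. Their coefficients are therefore $O(\tau b^{l-\nu}b^{-a})=O(1)$. By Lemma~\ref{lem:wiener}, the conditional expectation of $1_Be(\tau\Psi)$ is $O(\max_\chi|\E F_\chi|)$, where
\[
F_\chi=\chi\cdot e(P_1)\cdot\prod_{j\in G}e(\xi_j\eta_j).
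\]

\medskip\noindent\textbf{Step 2: removing the other coordinates.}
Split the coordinates outside $G$ into $q$ groups of size at most $\lceil s/q\rceil$. Let $E_1,\dots,E_h$ be the unions of $k$ groups. Let $V_i$ consist of the arrays in $V$ whose rows in $E_i$ vanish.

The conditioned positions, together with all positions in the rows $G\cup E_i$, form an initial set. By \eqref{eq:budget} it has at most $n$ elements. So by \eqref{eq:onto}, a uniform element of $V_i$ has independent uniform digits at the unconditioned positions of the rows in $G$. The same is true of a uniform element of our coset.

Apply Lemma~\ref{lem:diff} with $V_1,\dots,V_h$. Each monomial of $P_1$ is invariant under some $V_i$, so the differences remove $e(P_1)$. They also remove $\chi$. What remains factors over the digits of the $\eta_j$. Each $\eta_j$ has at least $l$ digits and $0\le\gamma\le1$, so
\begin{equation}\label{eq:gowers}
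|\E F_\chi|^{2^h}\le\prod_{j\in G}\prod_{i=1}^l\gamma(\xi_jb^{-i}).
\end{equation}

\medskip\noindent\textbf{Step 3: averaging over the slope.}
Average over $\tilde\bz\in Q$ and over the conditioning. Each cell has probability equal to its volume, so $\tilde\bz$ becomes uniform on $[0,1)^s$. The right side of \eqref{eq:gowers} has period $b^l$ in each $\xi_j$, and $b^{l-1}<\tau b^{l-\nu}\le b^l$. Lemma~\ref{lem:curv}, Jensen's inequality and Lemma~\ref{lem:digits} now give
\[
|S_X(B,\tau)|\ll\exp\big(-2^{-h}4^{-h-2}Rl\big)\le b^{-3rl/\varepsilon}\le b^{-\kappa}.
\]
This is \eqref{eq:goal}. The constants depend on $\psi$ only through its $C^r$ norm, its integral and the data of Lemma~\ref{lem:curv}.
\end{proof}

The proof bounds the right side of \eqref{eq:norm}. Hence $N/M\to\lambda(A)$ as $n\to\infty$, and the estimate may equally be stated in terms of $N$.

\begin{corollary}\label{cor}
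Let $b\le2s$ and let the Hessian of $\psi$ be nonsingular everywhere. For large $s$, every digital net gives $\Dst\ll m^s(b^t/M)^\alpha$ with the following exponents, where $c>0$ is absolute and $c_r$ depends only on $r$.
\begin{itemize}
\item[(i)] For $\psi\in C^r$ with $r$ fixed, $\alpha=\big(1-c_r(\ln s)^{-1/(\lceil r\rceil-1)}\big)r/s$.
\item[(ii)] For $\psi\in C^\infty$, $\alpha=c\ln\ln s/(s\ln\ln\ln s)$.
\item[(iii)] If $\psi$ is a sum of $C^\infty$ functions of at most $k$ variables, with $k$ fixed, then $\alpha=c(\ln s)^{1/k}/s$.
\end{itemize}
\end{corollary}

\begin{proof}
For large $s$ the rank condition holds when $H\le\frac18\log_2s$. In (i) take the smallest $\varepsilon$ which this allows. In (ii) and (iii) take $\varepsilon=1/2$ and the largest integer $r$ allowed.
\end{proof}

The condition $b\le2s$ admits Faure nets as well as Sobol' nets. Part (iii) with $k=1$ covers the density $\frac1{s-1}\sum_j\exp(-x_j)$, which is tested for $s=5$ in \cite{ZD14}.

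\begin{remark}
The first $M$ points of a digital $(t,s)$-sequence with terminating expansions split into at most $b-1$ digital nets of each size $b^m\le M$. The counting errors for $J_{\bt}$ add up, and our exponents are less than $1$. So Theorem~\ref{thm:main}, and Theorem~\ref{thm:two} below, hold for every $M\ge2$ with $\ln M$ in place of $m$.
\end{remark}

\section{Improved Rate of Convergence for Twice Differentiable Densities}\label{sec:two}

For $r=2$, Corollary~\ref{cor} loses a proportion of order $1/\ln s$ of the exponent. We now reduce this to $s^{-1/2+o(1)}$. Differencing will be used only to thin out the digits, and a high moment will then deal with all cosets at once.

The first half of the next proof is the case of linear codes of an inequality of Samorodnitsky \cite{Sam}, in the sharp form of \cite{HSS}, written for base $b$. We write $|\bk|$ for the number of nonzero entries of $\bk$.

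\begin{lemma}\label{lem:enum}
Let $V\subseteq\F_b^{s\times\nu}$ be a subspace whose projection to any $u$ rows is onto, and let $\theta=u/(8bs)$. Then
\[
W:=\sum_{\bk\in V^\perp}\theta^{|\bk|}\le b^{s\nu(\mathrm e/4)^u}.
\]
\end{lemma}

\begin{proof}
Give each position $\iota$ a weight $\theta_\iota\in[0,1]$. By orthogonality of characters,
\[
\sum_{\bk\in V^\perp}\prod_{\iota:\,k_\iota\ne0}\theta_\iota=\E_{v\in V}\prod_\iota\big(1+\theta_\iota(b1_{v_\iota=0}-1)\big).
\]
The factors on the right are nonnegative. So, as a function of one weight, the sum is a positive multiple of $1+\theta_\iota y$ with $0\le y\le b-1$. Put $\sigma=u/(4s)$. By concavity,
\[
(1+y)^\sigma\ge1+y\,\frac{b^\sigma-1}{b-1}\ge1+\theta y.
\]
Hence the expected logarithm of the sum does not decrease when a weight $\theta$ is replaced by $1$ with probability $\sigma$ and by $0$ otherwise. Doing this at every position gives $\log_bW\le\E f(T)$. Here $T$ contains each position independently with probability $\sigma$, and $f(T)$ is the dimension of the space of words of $V^\perp$ supported in $T$.

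For $\iota\notin T$, the increment $f(T\cup\{\iota\})-f(T)$ is $1$ if some word supported in $T\cup\{\iota\}$ is nonzero at $\iota$, and $0$ otherwise. It is thus nondecreasing in $T$. Fix $T$ outside one row and add the positions of that row in order. Their expected total increment is at most $\sigma$ times the increment of the whole row. So $\E f(T)$ does not decrease if, one row after another, we include the whole row with probability $\sigma$ and omit it otherwise.

For a union of at most $u$ rows $f$ vanishes, and always $f\le s\nu$. Therefore $\E f(T)\le s\nu\binom su\sigma^u\le s\nu(\mathrm e/4)^u$.
\end{proof}

\begin{lemma}\label{lem:core}
Let $s\ge s_0(b)$ and $\sqrt s\le u\le s$. Let $V$ be a space of arrays over $\F_b$ with $s$ rows, whose projection to the first $\nu$ digits of any $u$ rows is onto. Put
\[
\Phi(\bxi)=\max_{c,\chi}\Big|\E_{x\in c+V}\,\chi(x)\,e\Big(\sum_{j\le s}\sum_{i\le\nu}\xi_j\langle x_{j,i}\rangle b^{-i}\Big)\Big|,
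\]
where the maximum is over all cosets and characters. For $\bxi$ uniform on $[0,b^\nu]^s$,
\[
\E_{\bxi}\Phi(\bxi)\ll b^{-u^2\nu/(s(\ln s)^{3b+4})}.
\]
\end{lemma}

\begin{proof}
Let $w_0=\lceil\log_bs\rceil$, and let $h$ be least with $\delta:=(1-1/b)^h\le1/(4w_0)$. Then $h\ge2$, $\delta\ge1/(8w_0)$ and $2^h\le2(4w_0)^b$. Let $K=2b^{25}$, let $w$ be the least integer with
\[
b^w\ge256Kb^22^hw_0\,s/u,
\]
and put $p=b^{2w+2}$. For large $s$ we have $w\le w_0$, and so $p\le b^4s^2$.

\medskip\noindent\textbf{Step 1: thinning.}
Apply Lemma~\ref{lem:diff} with $V_1=\dots=V_h=V$. This removes $\chi$, after which we may replace $V$ by its projection to the first $\nu$ columns. Let $S$ be the set of positions where all of $v_1,\dots,v_h$ are nonzero. Then
\[
\Phi(\bxi)^{2^h}\le\E_{v_1,\dots,v_h}\max_c|F_c(\bxi)|,\qquad F_c(\bxi)=\E_{x\in c+V}\prod_{(j,i)\in S}e\big(\xi_jb^{-i}g_{j,i}(x_{j,i})\big),
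\]
where each $g_{j,i}$ is a function $g_{\bv}$ with no zero entry in $\bv$. Such a function is nonconstant. Indeed, if $v\neq0$ and $\partial_vg$ is constant, then it is zero by summation, and $g$ is constant because $b$ is prime.

The function $F_c$ depends only on the entries of $c$ in $S$. Hence
\begin{equation}\label{eq:union}
\E_{\bxi}\max_c|F_c|\le\big(b^{|S|}\max_c\E_{\bxi}|F_c|^{2p}\big)^{1/(2p)}.
\end{equation}

\medskip\noindent\textbf{Step 2: the moment.}
Let $S^*$ be the set of $(j,i)\in S$ for which no $(j,i')$ with $i-w<i'<i$ lies in $S$. With $W$ as in Lemma~\ref{lem:enum}, we claim that
\begin{equation}\label{eq:moment}
\E_{\bxi}|F_c|^{2p}\le W^{2p}b^{-25|S^*|}.
\end{equation}
Expanding the power shows that $|F_c(\bxi)|^{2p}=\E e(b^{-\nu}\bxi\cdot Y)$ for a random vector $Y\in\mathbb Z^s$. The left side of \eqref{eq:moment} is $\PP(Y=0)$. For any independent and identically distributed $\bxi^1,\bxi^2$,
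\[
\E|F_c(\bxi^1-\bxi^2)|^{2p}=\E_Y\big|\E_{\bxi^1}e(b^{-\nu}\bxi^1\cdot Y)\big|^2\ge\PP(Y=0).
\]
We take $\xi^1_j=\sum_{i:(j,i)\in S^*}\zeta^1_{j,i}b^{i-w}$, with the $\zeta^1_{j,i}$ independent and uniform on $\{0,\dots,K-1\}$, and likewise $\bxi^2$. By the definition of $S^*$, for $(j,i)\in S$ the number $(\xi^1_j-\xi^2_j)b^{-i}$ is congruent modulo $1$ to
\[
\vartheta_{j,i}=b^{-w}\sum_{i'\le i,\ (j,i')\in S^*}(\zeta^1_{j,i'}-\zeta^2_{j,i'})b^{i'-i}.
\]
We have $|\vartheta_{j,i}|\le2Kb^{-w}$, and so $|\vartheta_{j,i}g_{j,i}|\le u/(128bs)$. Thus $e(\vartheta_{j,i}g_{j,i})$ is within $u/(16bs)$ of $1$. Its mean $\mu_{j,i}$ over $\F_b$ has modulus at least $1/2$, and its other Fourier coefficients have modulus at most $\theta|\mu_{j,i}|$. Expanding into characters and averaging over $c+V$ gives
\[
|F_c(\bxi^1-\bxi^2)|\le W\prod_{(j,i)\in S^*}|\mu_{j,i}|.
\]
Since $g_{j,i}$ is nonconstant and $1-\cos2\pi y\ge8y^2$ for $|y|\le1/2$, we have $|\mu_{j,i}|^2\le1-16\vartheta_{j,i}^2/b^2$. Therefore
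\[
|\mu_{j,i}|^{2p}\le\exp\big(-16(b^w\vartheta_{j,i})^2\big).
\]
Average over the $\zeta^1_{j,i}$ in decreasing order of $i$. Each time, $b^w\vartheta_{j,i}$ runs through a progression of $K$ terms with difference $1$. The average is therefore at most $(1+\sqrt\pi/4)/K\le b^{-25}$. This proves \eqref{eq:moment}.

\medskip\noindent\textbf{Step 3: averaging over the differences.}
Let $S_j$ and $S^*_j$ be the parts of $S$ and $S^*$ in row $j$, and let $L_j=(|S_j|-25|S^*_j|)\ln b$. By \eqref{eq:union} and \eqref{eq:moment},
\[
\E_{\bxi}\Phi^{2^h}\le W\,\E\exp\Big(\frac1{2p}\sum_jL_j\Big).
\]
Within any $u$ rows, the positions belong to $S$ independently with probability $\delta$. Split the rows into $q=\lceil s/u\rceil$ groups of size at most $u$. By H\"older's inequality the last expectation is at most $(\E\exp(\beta L_1))^{s/q}$, where $\beta=q/(2p)\le(256Kw_0)^{-2}$.

Cut the row into blocks of length $2w_0$ and a shorter remainder. Call a block good if $S$ misses its first half and meets its second half. A good block contains an element of $S^*$. A block is good with probability at least $\frac34(1-\exp(-1/8))>0.088$. For each block let
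\[
L=\big(|S\cap\text{block}|-25\cdot1_{\text{good}}\big)\ln b.
\]
Then $\E L\le-1$ and $|L|\le27w_0\ln b$, so that
\[
\E\exp(\beta L)\le1-\beta+(27\beta w_0\ln b)^2\le\exp(-\beta/2).
\]
The blocks are independent, and the remainder contributes a bounded factor. Hence $\E\exp(\beta L_1)\ll\exp(-\beta\nu/(4w_0))$.

By Lemma~\ref{lem:enum} and $u\ge\sqrt s$, we have $\ln W\le s\nu/(16pw_0)$ for large $s$. Therefore
\[
\E_{\bxi}\Phi\le\big(\E_{\bxi}\Phi^{2^h}\big)^{2^{-h}}\ll\exp\Big(-\frac{s\nu}{2^{h+4}pw_0}\Big).
\]
Finally $2^{h+4}pw_0\ln b\le C_b(s/u)^2(\ln s)^{3b+3}$, with $C_b$ depending only on $b$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $s\ge s_0(b)$ and $\omega=\lceil\sqrt s\,(\ln s)^{2b+2}\rceil$. Let $\psi\in C^2$ have a nonsingular Hessian at every point. Then for every digital $(t,m,s)$-net in base $b$, Algorithm~\ref{alg} gives
\[
\Dst\ll m^s\Big(\frac{b^t}M\Big)^{2/(s+\omega)},
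\]
uniformly over a $C^2$-neighbourhood of $\psi$.
\end{theorem}

\begin{proof}
We may assume that $10\le\omega\le s$ and that $n$ is large. Put $a=\lfloor n/(s+\omega)\rfloor$ and lower $n$ to $(s+\omega)a$. Then $\kappa=2a$ and $n'=\omega a$, and Lemma~\ref{lem:red} applies with $l=\lfloor n'/(2s)\rfloor$.

Let $b^{a+\nu-1}<\tau\le b^{a+\nu}$ with $l<\nu\le a$. Condition on the cell of $X$, and let $\tilde\bz$ be any point in it. The remaining digits are uniform on a coset of a space $V$ which is the same for all cells. Up to a constant,
\[
\tau\Psi=\sum_{j\le s}\sum_{i\le\nu}\xi_j\langle x_{j,a+i}\rangle b^{-i}+P,\qquad\bxi=\tau b^{-a}\big(-\nabla\psi(\tilde\bz'),1\big),
\]
where $P$ is linear in the tails after positions $a$ and $a+\nu$, with coefficients $O(1)$. By Lemma~\ref{lem:wiener}, the conditional expectation of $1_Be(\tau\Psi)$ is $O(\Phi(\bxi))$.

Average over $\tilde\bz$ and $\tau$. Lemma~\ref{lem:curv} with $R=s-1$ and the periodicity of $\Phi$ give
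\[
\int_{b^{a+\nu-1}}^{b^{a+\nu}}|S_X(B,\tau)|\frac{\rd\tau}\tau\ll b^{-s\nu}\int_{[0,b^\nu]^s}\Phi(\bxi)\rd\bxi.
\]
By \eqref{eq:onto}, Lemma~\ref{lem:core} applies with $u=\min\{s,\lfloor n'/\nu\rfloor\}$. We have $u\ge\omega$ and $u\nu\ge n'/2$, so
\[
u^2\nu\ge\omega^2a/2\ge\kappa\,s(\ln s)^{3b+4}.
\]
The integral is therefore $O(b^{-\kappa})$. The same holds for $S_U$, and summing over $\nu$ completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that the exponents above are asymptotically optimal and that they depend on the digital structure. Part (i) below uses the classical perturbation argument, as in Schmidt \cite{Sch} and \cite{ZD14}. Part (iii) uses the familiar gaps between the values of an integral quadratic form.

\begin{theorem}\label{thm:lower}
Let $\psi_0\in C^r$ with $0<\psi_0<1$, and let $\mathcal U$ be a $C^r$-neighbourhood of $\psi_0$. Constants may depend on $\mathcal U$.
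\begin{itemize}
\item[(i)] For every driver there is $\psi\in\mathcal U$ with $\Dst\gg N^{-r/(s+r-1)}$.
\item[(ii)] Suppose that at some point all first partial derivatives of $\psi_0$ are nonzero, as happens when the Hessian is nonsingular. If a $(t,m,s)$-net exists and $m-t$ is large, then some $(t+s-1,m+s-1,s)$-net gives $D^*_{N,\psi_0}\gg M^{-1/s}$.
\item[(iii)] Let $\psi_0$ be a quadratic polynomial. Let the drivers be $\Lambda\cap[0,1)^s$ for lattices $\Lambda\supseteq\mathbb Z^s$, with $M\to\infty$ points and ordinary star-discrepancy $M^{-1+o(1)}$. For each of them some $\psi\in\mathcal U$ has $\Dst\ge M^{-2/s-o(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $0<t_1<1$ and let $B=[0,t_1)\times[0,1)^{s-2}$. Let $N_1,N_2$ be the numbers of samples inside and outside $B$, and let $I_1,I_2$ be the corresponding integrals of $\psi$. With $\varrho=N_2/I_2$,
\begin{equation}\label{eq:low}
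\Dst\ge\Big|\frac{N_1}N-\frac{I_1}{I_1+I_2}\Big|\gg\frac{|N_1-\varrho I_1|}N.
\end{equation}

(i) We change $\psi_0$ only on $B$, so $\varrho$ is fixed. We may assume that the discrepancy is below a small constant for every density considered. Then $\varrho\asymp N$, and $\varrho$ is large because $\Dst\ge1/(2N)$.

Fix a nonzero smooth function $\phi\ge0$ supported inside the unit cube, and a small $c>0$. Choose $\ell\asymp\varrho^{-1/(s+r-1)}$ so that $c\ell^r\phi(\cdot/\ell)$ has integral $1/(2\varrho)$. Place $\gg\ell^{1-s}$ translates of this bump in disjoint cubes in $B$. Adding any selection of them to $\psi_0$ gives a density in $\mathcal U$.

Each bump changes $N_1-\varrho I_1$ by an element of $\mathbb Z-\frac12$, and the changes add up. At least half of them have the same sign. So $|N_1-\varrho I_1|\gg\ell^{1-s}$ either before or after these are added, and \eqref{eq:low} gives the claim.

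(ii) Let $P$ be the given net and $a=\lfloor(m-t)/s\rfloor$. Take two uniform random digital shifts which agree in the first $a$ digits of each coordinate and are otherwise independent. For $\bp\in P$ and $E\subseteq\{1,\dots,s\}$, form $\bp_E$ by applying the second shift to the coordinates in $E$ and the first shift to the others. Almost surely, for each $E$ the points $\bp_E$ form a $(t,m,s)$-net. Their union over all $E$ of even size, together with $b^{s-1}-2^{s-1}$ copies of $P$, is a $(t+s-1,m+s-1,s)$-net.

An elementary interval of order at most $m-t$ has $d_j\le a$ for some $j$. It then contains $\bp_E$ exactly when it contains $\bp_{E\triangle\{j\}}$. So for any selection of the points $\bp$ we may switch from even to odd sets $E$ and still have such a net.

Choose a small closed box $K$ inside the open cube, near which no first partial derivative of $\psi_0$ vanishes. Choose $t_1$ so that $K$ lies in the interior of $B$. Call $\bp$ critical if every $\bp_E$ projects into $B$ and $\bp_\emptyset$ is the only one in $A$. We claim that this has probability $\gg b^{-a}$.

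The point $\bx=\bp_\emptyset$ is uniform, and $\bp_{\{1,\dots,s\}}$ is uniform in the cell of $\bx$. Fix a small $\delta>0$. Require that $\bx'\in K$, that $b^a\psi_0(\bx')$ and $b^ax_j$ for $j<s$ have distance at least $2\delta$ from the integers, and that
\[
0\le\psi_0(\bx')-x_s\le\delta^2b^{-a}.
\]
The distance conditions exclude a subset of $K$ of measure $O(\delta)$, since $|\partial\psi_0/\partial x_1|$ is bounded below. So the requirements hold with probability $\gg b^{-a}$. Given them, with probability at least $(\delta/2)^s$ the second shift moves every coordinate by at least $\delta b^{-a}$ in the direction in which $\psi_0(\bx')-x_s$ decreases. For small $\delta$ this makes $\bp$ critical, which proves the claim.

For some pair of shifts there are thus $\gg Mb^{-a}$ critical points. Switching them lowers $N_1$ by their number and leaves $N_2$ unchanged. By \eqref{eq:low}, one of the two nets has discrepancy $\gg b^{-a}\ge M^{-1/s}$.

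(iii) The Koksma--Hlawka inequality applied to $e(\bk\cdot\bx)$ shows that every nonzero vector $\bk$ of the dual lattice has length at least $M^{1/s-o(1)}$. By Minkowski's second theorem there are independent dual vectors $\bk_1,\dots,\bk_s$ of length at most $K=M^{1/s+o(1)}$.

Let $\Theta=CK^2$ with a large constant $C$. Write $\Theta(x_s-\psi_0(\bx'))$ as a polynomial in the forms $\bk_i\cdot\bx$, round its coefficients to integers, and call the result $\Theta F$. Then $F$ takes values in $\Theta^{-1}\mathbb Z$ on $\Lambda$. It differs from $x_s-\psi_0(\bx')$ by a quadratic polynomial with coefficients $O(1/C)$.

By the implicit function theorem, the level set $F=1/(3\Theta)$ in the cube is the graph of a function $\psi_1$ which is as close to $\psi_0$ in $C^r$ as we wish. Since $0<\partial F/\partial x_s\le2$, no point of the driver has $0\le x_s-\psi_1(\bx')\le1/(6\Theta)$. Add to $\psi_1$ a fixed bump of height $1$ supported in $B$, multiplied by $1/(6\Theta)$. The samples stay the same, while $I_1/(I_1+I_2)$ changes by $\gg1/\Theta$. One of the two densities therefore has discrepancy $\gg K^{-2}$.
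\end{proof}

\begin{remark}
The covering bound of \cite{ZDstrat} holds for all nets, so by part (ii) it cannot improve on $N^{-1/s}$ for a density with nonsingular Hessian. For digital nets and such densities, part (i) and Corollary~\ref{cor} show that $s$ times the worst-case exponent tends to $r$ as $s\to\infty$. We do not know the exact exponent in a fixed dimension. It is also open whether, for $C^\infty$ densities with nonsingular Hessian, every digital net has an exponent bounded below independently of $s$.
\end{remark}

\end{document}
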